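# Stepwise Tikhonov Regularisation: A Sharp Gap Condition for Recovering the Largest Elements under Rotationally Invariant Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how far the $p$ largest elements of a fixed vector must be from the remaining ones for Stepwise Tikhonov Regularisation (STIR) to find them in $p$ steps. The vector need not be sparse, and the two groups may be nearly tied. The regression matrix has uniformly random right singular vectors and a spectrum that satisfies a non-degeneracy assumption. If the energy of the remaining elements is not concentrated in a few of them, an explicit gap condition ensures recovery with probability tending to one. The condition involves Euclidean norms, whereas that of Delgado, Chen and Middleton involves sums of magnitudes. Suppose also that $p=O(\tau^{-2})$, where $\tau$ is their coherence parameter, and that the noise is not too large relative to the remaining elements. Then the condition is asymptotically necessary, constants included. For a fixed sparse vector measured without noise by such a matrix, the guaranteed cardinality rises from about $1/(2\tau)$ to about $2/\tau^2$. For arbitrary matrices and noiseless sparse vectors, we give a support-dependent condition and the best possible bound in terms of $\tau$.**

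***Index Terms*—forward selection, Tikhonov regularisation, exact recovery, random matrices.**

## I. Introduction

When drug resistance is predicted from a genotype, many mutations may have some effect, and the task is to single out those with the largest effects. For this purpose Delgado, Chen and Middleton [1] introduced Stepwise Tikhonov Regularisation (STIR). It is a forward selection method that admits the variable whose regularised estimate would be largest.

They measure the interaction between regressors by a constant $\tau$. Their Theorem 4 states that a vector $u$ with $\gamma<\frac12(1/\tau-1)$ nonzero elements is recovered from noiseless data in $\gamma$ steps. It follows from their Theorem 3, which concerns the $p$ largest elements. Without noise, and with the elements sorted by magnitude, that theorem requires at the first step that

$$|u_1|>|u_{p+1}|+\frac{2\tau}{1-\tau}\big(p|u_1|+(\gamma-p)|u_{p+1}|\big). \tag{1}$$

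This cannot hold once $p\ge 1/(2\tau)$, and it charges every unwanted element at the size of the largest one.

More is known for Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS). Exact conditions for a given support appear in [2], [3]. Non-sparse vectors are treated in [4], where $|u_p|$ must exceed twice the $\ell_1$ norm of the unwanted elements. For $m\times n$ matrices with independent Gaussian entries, the analysis of [5] was refined in [6] to show that about $2\gamma\log(n-\gamma)$ measurements suffice for OMP. Sufficient conditions that depend on the magnitudes are given in [7] and, for a detector with a prescribed order, in [8]. The rank of the first false selection for equal magnitudes is found in [9]. The random-design analysis of [10] allows further small coefficients under an $\ell_1$ constraint.

STIR implicitly whitens the regression matrix. Whitening has been used for the Lasso [11], for screening [12], and for greedy selection [13], [14]. To our knowledge, none of these works gives a sharp threshold for separating the largest elements of a non-sparse vector from competitors of nearly the same size.

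Our main result, Theorem 2, gives such a threshold for rotationally invariant regressors. Sufficiency requires a non-degenerate spectrum and unwanted elements that are sufficiently spread out. Necessity also requires $p=O(\tau^{-2})$ and a bound on the noise. Unlike [1], the theorem concerns a fixed vector and a random matrix. Corollary 1 shows that, if all matrices and vectors are allowed, the cardinality bound of [1] can be raised by one and no further.

The paper proceeds as follows. Section II states the problem and Section III rewrites the algorithm. Section IV contains the recovery conditions. Section V gives examples and a comparison with OMP and OLS, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ is the $j$-th coordinate vector. Index sets used as subscripts select subvectors and submatrices, and subvectors are padded with zeros when necessary. Limits are taken as $n\to\infty$. We write $X=o_P(Y)$ or $X=O_P(Y)$ if $|X|\le K_nY$, where $K_n$ tends to zero or is bounded in probability, respectively. When $X$ and $Y$ carry indices, the same $K_n$ serves for all of them.

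## II. Problem formulation

We observe $A\in\mathbb R^{m\times n}$ and

$$y=Au+\eta. \tag{2}$$

Put $a_i=|u_i|$ and label the variables so that $a_1\ge\dots\ge a_p>a_{p+1}\ge\dots\ge a_n$. Let $T=\{1,\dots,p\}$, and call $t=u-u_T$ the *tail*. An algorithm *succeeds* if its first $p$ selections form $T$.

Given $\rho>0$, STIR [1, Table II] starts from

$$Z^{(0)}=(I+A^\top A/\rho)^{-1},\qquad x^{(0)}=Z^{(0)}A^\top y/\rho. \tag{3}$$

At step $k$, each unselected index $j$ has the *score* $x_j^{(k)}/(1-Z_{jj}^{(k)})$. The index $\ell$ whose score has the largest magnitude is selected, with ties broken by a fixed order. The updates are

$$x^{(k+1)}=x^{(k)}+\frac{x_\ell^{(k)}Z^{(k)}e_\ell}{1-Z_{\ell\ell}^{(k)}},\qquad Z^{(k+1)}=Z^{(k)}+\frac{Z^{(k)}e_\ell e_\ell^\top Z^{(k)}}{1-Z_{\ell\ell}^{(k)}}. \tag{4}$$

## III. Stepwise Tikhonov Regularisation as elimination

Define

$$G=I-Z^{(0)}=A^\top(AA^\top+\rho I)^{-1}A,\qquad \tau=\max_{i\ne j}\frac{|G_{ij}|}{G_{jj}}. \tag{5}$$

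This $\tau$ is the constant $\tau^{(0)}$ of [1]. If $G_{SS}$ is invertible, let $\xi^S$ equal $G_{SS}^{-1}x_S^{(0)}$ on $S$ and zero elsewhere, and put

$$G^S=G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot},\qquad N^S=x^{(0)}-G\xi^S. \tag{6}$$

**Lemma 1:** After STIR has selected the set $S$, the score of $j\notin S$ is $c_j^S=N_j^S/G_{jj}^S$. □

*Proof:* On the unselected indices, (4) is one step of Gaussian elimination on $[\,I-Z^{(k)}\mid x^{(k)}\,]$ with pivot $(\ell,\ell)$. Eliminating all of $S$ gives the Schur complements (6). ■

## IV. Exact recovery conditions

### A. Arbitrary regressors

We start with a counterpart for STIR of the conditions in [2], [3]. In this subsection $A$ is any matrix without zero columns, $\eta=0$ and $p=\gamma$.

**Theorem 1:** Suppose that $G_{TT}$ is invertible, and let $\beta^j=G_{TT}^{-1}G_{Tj}$. If, for every $j\notin T$,

$$\|\beta^j\|_1\le1\quad\text{and}\quad\sum_{i\in T}|\beta_i^j|G_{ii}<G_{jj}, \tag{7}$$

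then STIR succeeds for every vector with support $T$. If the second inequality is strictly reversed for some $j$, then STIR fails at the first step for some vector with support $T$. □

When $G$ has a constant diagonal, the second inequality implies the first. The criterion is then exact apart from the case of equality.

**Corollary 1:** STIR recovers every vector with $\gamma<\frac12(1/\tau+1)$ nonzero elements in $\gamma$ steps. □

Both statements are proved in the Appendix. The corollary cannot be improved, for the same reason as the mutual coherence bound [15]. Take $n=2\gamma$ and $A=I-\mathbf 1\mathbf 1^\top/n$. Then $\tau=1/(2\gamma-1)$, while $\mathbf 1_T$ and $-\mathbf 1_{T^c}$ produce the same data.

### B. Rotationally invariant regressors

From now on $A=A_0V^\top$, where $V$ is uniformly distributed on the orthogonal group. The quantities $A_0,u,\eta,\rho,p$ are deterministic and may depend on $n$. By conditioning, the model includes matrices with independent standard Gaussian entries.

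Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A_0^\top A_0$. The eigenvalues of $G$ are $g_i=\mu_i/(\mu_i+\rho)$, which we assume are not all equal. Writing $\bar g$ for their mean, define

$$\nu=\frac{\sum_i g_i^2}{(\sum_i g_i)^2}-\frac1n,\qquad r=\frac{\sum_i(g_i-\bar g)^2}{\max_i(g_i-\bar g)^2}. \tag{8}$$

Let $z=A_0^\top(A_0A_0^\top+\rho I)^{-1}\eta/\bar g$, and set

$$\omega^2=\nu\|t\|^2+\frac{\|z\|^2}{n},\qquad \sigma_i^2=\omega^2+\nu\sum_{l=i}^p u_l^2\quad(i\le p). \tag{9}$$

Here $\omega$ measures the disturbance from the tail and the noise. The quantity $\sigma_i$ also includes the disturbance from the wanted elements $i,\dots,p$. We use the following assumptions, in which $C$ is any fixed constant.

- **(A1)** $p+\log n=o(\min\{r,1/\nu\})$.
- **(A2)** $(p+\log n)\,a_{p+1}^2\le C\|t\|^2$.
- **(A3)** $p\nu\log n\le C$ and $p\|z\|^2/n\le o(1)\|t\|^2$.

Suppose that $A$ has rank $m\le n/2$ and that $\rho$ is at most the smallest nonzero $\mu_i$. Then $1/(2m)\le\nu\le2/m$ and $r\ge m/8$. In this case (A1) holds whenever $p+\log n=o(m)$, however ill-conditioned $A$ is.

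Assumption (A2) holds if $t=0$, or if at least $p+\log n$ tail elements are comparable to the largest one. The second part of (A3) is automatic without noise. The first part means $p=O(\tau^{-2})$, by the next result.

**Proposition 1:** Under (A1), $\tau=(2+o_P(1))\sqrt{\nu\log n}$. □

For $i\le p<j$, put $\lambda_i=\sqrt{2\log(p+1-i)}$ and $\lambda_j=\sqrt{2\log(j-p)}$. Define the *margin*

$$\mathcal M=\min_{i\le p<j}\frac{a_i-a_j-\max\{\sigma_i\lambda_j,\ \omega(\lambda_i+\lambda_j)\}}{\sigma_i\sqrt{\log n}}. \tag{10}$$

**Theorem 2:** Let $A=A_0V^\top$ as above, and suppose that (A1) and (A2) hold.

1. If $\liminf\mathcal M>0$, the probability that STIR succeeds tends to one.
2. If (A3) also holds and $\limsup\mathcal M<0$, that probability tends to zero. □

Proposition 1 and Theorem 2 are proved in the Appendix.

The two terms of the maximum in (10) describe two ways to fail. In the first, interference from unselected elements lifts a tail score above the wanted scores. In the second, the tail and the noise push one wanted score down and one tail score up.

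## V. Consequences and comparison

### A. Nearly tied elements

Let $\eta=0$ and $p=\lfloor n^b\rfloor$, with $0<b<1$ fixed. Suppose that $u$ has $p$ elements of magnitude $1$, another $p$ of magnitude $1-\Delta$, and zeros elsewhere. Assume (A1) and $p\nu\log n\to0$. Then (A2) and (A3) hold.

Here $\omega^2=\nu p(1-\Delta)^2$ and $\sigma_i^2\le2\nu p$. The decisive pair in (10) is $(1,2p)$, which gives the critical gap

$$\Delta^\star=\sqrt{8\nu p\log p}=(1+o_P(1))\,\tau\sqrt{2bp}.$$

For each fixed $\alpha>0$, with probability tending to one, STIR succeeds if $\Delta\ge(1+\alpha)\Delta^\star$ and fails if $\Delta\le(1-\alpha)\Delta^\star$. By comparison, (1) requires $\Delta>2\tau p$.

### B. Sparse vectors

For a vector with $p=\gamma$ nonzero elements, put $\kappa=\max_{i\le\gamma}\sum_{l\ge i}u_l^2/u_i^2$, so that $\kappa\le\gamma$. Ratios of this kind appear in [8].

**Corollary 2:** Let $\eta=0$ and $t=0$, and assume (A1). If $\limsup 2\kappa\nu\log n<1$, STIR succeeds with probability tending to one. If $\liminf2\kappa\nu\log n>1$ and $\gamma\nu\log n=O(1)$, it fails with probability tending to one. □

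*Proof:* Here $\omega=0$ and $\mathcal M=(\kappa\nu\log n)^{-1/2}-\sqrt2+o(1)$. ■

By Proposition 1, the threshold is $\kappa\sim2/\tau^2$.

### C. OMP and OLS

Theorem 2 also holds for OMP and OLS if we take $g_i=\mu_i$ and $z=A_0^\top\eta/\bar g$ in all definitions and assumptions. The Appendix covers the three methods together.

Without noise, $\omega$ and every $\sigma_i$ are proportional to $\sqrt\nu$. By the Cauchy–Schwarz inequality,

$$\rho\frac{d}{d\rho}\log\Big(\nu+\frac1n\Big)=2\left(\frac{\sum g_i^3}{\sum g_i^2}-\frac{\sum g_i^2}{\sum g_i}\right)\ge0.$$

As $\rho\to\infty$, $\nu$ tends to its value for OMP and OLS. Hence, without noise and whenever the assumptions hold for all three methods, the critical gaps of STIR are no larger than those of OMP and OLS.

The advantage can be polynomial. Let $m=n/2$ and $\rho=1$. Let $\sqrt n$ of the nonzero $\mu_i$ equal $n$, and let the others equal $1$. Then $\nu\sim1/n$ and $r\asymp n$ for STIR, while $\nu\sim n^{-1/2}$ and $r\sim\sqrt n$ for OMP and OLS. For the vector of Section V-A with $b<1/2$, the latter two methods need a gap that is larger by a factor asymptotic to $n^{1/4}$.

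## VI. Conclusions

For rotationally invariant regressors satisfying (A1)–(A3), the sign of the margin (10) decides whether STIR finds the $p$ largest elements of a vector, provided that the margin stays away from zero. For arbitrary regressors and noiseless data, the best cardinality bound in terms of $\tau$ is $\frac12(1/\tau+1)$.

Theorem 2 does not cover tails that violate (A2), such as geometrically decaying ones. Its converse does not cover exactly sparse vectors with noise. Of our results, only those of Section IV-A apply to a fixed mutation matrix such as the one in [1].

## Appendix A: Technical details

We first prove the results for arbitrary regressors. Lemma 2 then describes a run of STIR that may only select indices in $T$, and Lemma 3 provides concentration estimates. Lemma 4 locates the largest tail score, and Lemma 5 shows that weak wanted elements are not selected prematurely. The proofs of Theorem 2 and Proposition 1 come last.

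### A. Arbitrary regressors

*Proof of Theorem 1:* Write $G=B^\top B$, where $B$ has columns $b_i$. Fix $j\notin T$ and put $\beta=\beta^j$. Then $b_j-\sum_{i\in T}\beta_ib_i$ is orthogonal to every $b_i$ with $i\in T$.

For $S\subsetneq T$, let $Q$ be the orthogonal projector onto the span of $\{b_i:i\in S\}$. We have $G_{ii}^S=G_{ii}-\|Qb_i\|^2$ for all $i$, and

$$\|Qb_j\|^2=\Big\|\sum_{i\in T}\beta_iQb_i\Big\|^2\le\|\beta\|_1\sum_{i\in T}|\beta_i|\,\|Qb_i\|^2.$$

Thus (7) implies $\sum_{i\in T\setminus S}|\beta_i|G_{ii}^S<G_{jj}^S$.

Moreover, $N^S=B^\top(I-Q)Bu$, so $N_j^S=\sum_{i\in T\setminus S}\beta_iN_i^S$. The scores on $T\setminus S$ are not all zero, because $G_{TT}$ is positive definite and $u_{T\setminus S}\neq0$. It follows that $|c_j^S|<\max_{i\in T\setminus S}|c_i^S|$, which proves success.

For the converse, choose $u_T$ such that $(G_{TT}u_T)_i=G_{ii}\operatorname{sgn}\beta_i$. The initial scores on $T$ have magnitude at most one, while that of $j$ exceeds one. A small perturbation gives $u$ full support in $T$ and preserves the failure. ■

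*Proof of Corollary 1:* Let $D$ be the diagonal part of $G_{TT}$. The vectors $\beta^j$ and $D\beta^j/G_{jj}$ solve linear systems with matrices $D^{-1}G_{TT}$ and $G_{TT}D^{-1}$, respectively. Both matrices have unit diagonal. Their other entries, and the entries of the right-hand sides, are at most $\tau$ in magnitude. By diagonal dominance the matrices are invertible, and both solutions have $\ell_1$ norm at most $\gamma\tau/(1-(\gamma-1)\tau)<1$. Hence (7) holds. ■

### B. The restricted run

Dividing $G$ and $x^{(0)}$ by $\bar g$ changes neither $\xi^S$ nor the scores. After this scaling, $G$ becomes $\Gamma=I+E$, where $E=VE_0V^\top$. The matrix $E_0$ is deterministic, with

$$\operatorname{tr}E_0=0,\qquad\|E_0\|_F=n\sqrt\nu,\qquad\|E_0\|=n\sqrt{\nu/r}.$$

Put $f=Vz$. The scaled numerators and the scores are

$$N^S=(u-\xi^S)+E(u-\xi^S)+f,\qquad c_j^S=N_j^S/D_j^S, \tag{11}$$

where $D_j^S=\Gamma_{jj}^S$. With the substitutions of Section V-C, the same formulas describe OMP when $D_j^S=1$, and OLS when $D_j^S=(\Gamma_{jj}^S)^{1/2}$.

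Let $\delta$ be the largest value of $\|E_{UU}\|$ over the sets $U=T\cup\{j\}$. If $\delta<1$, every Schur complement of $\Gamma_{UU}$ has its spectrum in $[1-\delta,1+\delta]$. In particular, $|D_j^S-1|\le\delta$ for $S\subseteq T$ and $j\notin S$.

Following [5], [6], consider the run that may only select indices in $T$. Let its selected sets be $\emptyset=S_0\subset\dots\subset S_p=T$, and put

$$R_k=T\setminus S_k,\qquad\theta_k=\max_{i\in R_k}|c_i^{S_k}|,\qquad M_k=\max_{j>p}|c_j^{S_k}|.$$

The unrestricted algorithm succeeds if $M_k<\theta_k$ for all $k<p$. It fails if $M_k>\theta_k$ for some $k<p$. As in [6], we compare the run with the fit on the correct set, $\hat u=\xi^T$. A restricted run whose principal submatrix is singular is defined by any fixed convention.

**Lemma 2:** Let $\delta\le1/10$ and $k<p$, and write $S=S_k$, $R=R_k$.

(a) We have $\|c_R^S-\hat u_R\|\le3\delta\|\hat u_R\|$. Consequently, $\|\hat u_R\|\le2\sqrt p\,\theta_k$ and $\theta_k\ge(1-3\delta)\min_{i\le p}|\hat u_i|$.

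(b) We have $\|\hat u_R\|\le\|\hat u-\xi^S\|\le(1+2\delta)\|\hat u_R\|$. For $k\le k'\le p$, we also have $\|\xi^{S_{k'}}-\xi^S\|\le2\sqrt{k'-k}\,\theta_k$.

(c) For every $\chi>0$ there is $\delta_0(\chi)>0$ such that the following holds when $\delta\le\delta_0(\chi)$. For each $s>0$, at most $\chi p$ indices with $|\hat u_i|\le s/(1+\chi)$ are selected before the first step at which $\theta_k\le s$. If there is no such step, all selections are counted. □

*Proof:* We have $N_R^S=\Gamma_{RR}^S\hat u_R$. This gives the first bound in (a) with constant $2\delta/(1-\delta)$. The other two follow from $\|c_R^S\|\le\sqrt{|R|}\,\theta_k$.

The vector $\hat u-\xi^S$ equals $\hat u_R$ on $R$ and $-\Gamma_{SS}^{-1}\Gamma_{SR}\hat u_R$ on $S$. For $S'=S_{k'}$, we have $\xi^{S'}-\xi^S=\Gamma_{S'S'}^{-1}N_{S'}^S$. The vector $N_{S'}^S$ vanishes on $S$, and its other entries have magnitude at most $(1+\delta)\theta_k$. This proves (b).

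For (c), discard any final steps with $\theta_k=0$, at which $\hat u_{R_k}=0$. Let $p'$ steps remain, and let $\ell_k$ be the index selected at step $k$. Put $\bar\theta_k=\min_{k'\le k}\theta_{k'}$ and $q_k=|\hat u_{\ell_k}|/\bar\theta_k$.

At step $k$, the energy $\hat u_R^\top\Gamma_{RR}^S\hat u_R$ decreases by

$$(N_{\ell_k}^S)^2/\Gamma_{\ell_k\ell_k}^S\ge(1-\delta)^2\theta_k^2/(1+\delta).$$

Sum this inequality from the first step with $\theta_k\le s$, and also apply (a) at that step. We obtain

$$\sum_{\bar\theta_k\le s}\theta_k^2\le(1+5\delta)\sum_{\bar\theta_k\le s}\hat u_{\ell_k}^2,\qquad\sum_{\bar\theta_k\le s}(|\hat u_{\ell_k}|-s)_+^2\le9\delta^2\sum_{\bar\theta_k\le s}\hat u_{\ell_k}^2.$$

Integrating both inequalities against $2s^{-3}ds$ on $(0,\infty)$ gives

$$p'\le(1+5\delta)\sum_kq_k^2,\qquad\sum_k\psi(q_k)\le9\delta^2\sum_kq_k^2,$$

where $\psi(q)=\int_1^\infty2s^{-3}(q-s)_+^2ds$.

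The function $\psi$ is continuous, positive for $q>1$, and asymptotic to $q^2$. Hence, for each $\beta\in(0,1]$, there is $C_\beta$ such that $(q^2-1)_+\le\beta+C_\beta\psi(q)$. If $9C_\beta\delta^2\le\beta/3$, the second integrated inequality yields $\sum_k(q_k^2-1)_+\le2\beta p'$. The first then yields

$$\sum_k(1-q_k^2)_+\le(5\delta+2\beta)p'.$$

Each selection counted in (c) contributes at least $1-(1+\chi)^{-2}$ to this sum. It remains to take $\beta$, and then $\delta_0$, sufficiently small. ■

### C. Probabilistic estimates

**Lemma 3:** Let $P$ be the orthogonal projector onto a fixed subspace of dimension $q$. Let $s\ge1$ and $q+s\le r/100$. There is an absolute constant $C_0$ such that, with probability at least $1-6e^{-s}$,

$$\|PEP\|\le C_0\sqrt{\nu(q+s)},\qquad\|PE^2P-n\nu P\|\le C_0n\nu\sqrt{(q+s)/r}.$$

□

*Proof:* Let $\phi$ be standard Gaussian in $\mathbb R^n$, and let $F$ be symmetric with trace zero. The Hanson–Wright inequality [16] states that, for an absolute constant $C_1$,

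$$|\phi^\top F\phi|\le C_1(\|F\|_F\sqrt{s'}+\|F\|s')$$

with probability at least $1-2e^{-s'}$. Also, $\|\phi\|^2\ge n/2$ with probability at least $1-e^{-n/16}$.

For a fixed unit vector $d$, the vector $V^\top d$ has the law of $\phi/\|\phi\|$. Take a $1/4$-net, of size at most $9^q$, of the unit sphere in the range of $P$. Use a union bound with $s'=s+q\log9$, which is at most $n/16$ because $r\le n$. The norm of a symmetric form is at most twice its largest magnitude on the net.

The two claims follow by taking $F=E_0$ and $F=E_0^2-n\nu I$. In the second case, $\|F\|_F\le n^2\nu/\sqrt r$ and $\|F\|\le n^2\nu/r$. ■

Assume (A1) and (A2) until the end of the proof of Theorem 2. Put

$$L=\sqrt{\log n},\qquad\varepsilon=\sqrt{\nu(p+\log n)},\qquad H(s)=\max_{j>p}(a_j+s\lambda_j).$$

The function $H$ is nondecreasing and $\sqrt2L$-Lipschitz, with $H(0)=a_{p+1}$. Lemma 3, a union bound over $j$, and the assumptions give

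$$\varepsilon\to0,\qquad\delta=O_P(\varepsilon),\qquad\varepsilon a_{p+1}=O(\omega),\qquad\varepsilon H(s)=o(sL)\ \text{ uniformly for }s\ge\omega. \tag{12}$$

*Norms.* Let $P$ now project onto $\mathcal U=\operatorname{span}\{e_1,\dots,e_p,t\}$. For $d\in\mathcal U$ and $c\in\mathbb R$, put $|(d,c)|^2=\nu\|d\|^2+c^2\|z\|^2/n$.

The vectors $f$ and $Ef$ are uniform on spheres. Markov's inequality therefore gives $\|Pf\|=O_P(\sqrt{p/n}\,\|z\|)$ and $\|PEf\|=o_P(\sqrt{n\nu}\,\|z\|)$. Together with Lemma 3, this shows that, uniformly in $d$ and $c$,

$$\|Ed+cf\|=(1+o_P(1))\sqrt n\,|(d,c)|,\qquad\|P(Ed+cf)\|=O_P(\sqrt p)\,|(d,c)|. \tag{13}$$

Since $p=o(n)$, the first estimate remains true after projecting out any subspace of $\mathcal U$.

*Directions.* Let $\mathcal W$ be a fixed subspace of dimension at most $p+1$, and let $\mathcal F_{\mathcal W}$ be the $\sigma$-field generated by the restriction of $V^\top$ to $\mathcal W$. Given $\mathcal F_{\mathcal W}$, the map $V$ is a uniformly random isometry from $(V^\top\mathcal W)^\perp$ to $\mathcal W^\perp$.

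If $d\in\mathcal W$ is $\mathcal F_{\mathcal W}$-measurable, so is $V^\top(Ed+cf)=E_0V^\top d+cz$. Hence any family of vectors $P_{\mathcal W}^\perp(Ed+cf)$ is, conditionally, a uniformly rotated copy of a fixed family. If $\Pi$ projects onto the span of at most two such vectors, then for each $j$

$$\Pr(\sqrt n\,\|\Pi e_j\|>s)\le\exp\Big(-\frac{n-p-3}{2n}s^2\Big). \tag{14}$$

Indeed, the squared projection of a unit vector onto a uniform plane in $\mathbb R^{n'}$ exceeds $x\in[0,1]$ with probability $(1-x)^{(n'-2)/2}$.

The restricted run is $\mathcal F_{\mathcal U}$-measurable, because $u\in\mathcal U$.

*The fit on $T$.* Put $\zeta=(Et+f)_T$, so that $\hat u-u_T=\Gamma_{TT}^{-1}\zeta$. We claim that

$$\zeta=(1+o_P(1))\,\omega\phi,\qquad\|\hat u-u_T\|=O_P(\sqrt p\,\omega),\qquad|\hat u_i-u_i|\le\omega\lambda_i+o_P(\omega L), \tag{15}$$

where $\phi$ is standard Gaussian in $\mathbb R^p$, on an enlarged probability space.

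The first statement follows by conditioning with $\mathcal W=\operatorname{span}\{t\}$ and using (13). It implies $\|\hat u-u_T\|\le(1+o_P(1))\omega\|\phi\|$. This proves the second statement, and also the third when $p$ is bounded.

By passing to subsequences, it remains to consider $p\to\infty$. Replacing $V$ by $QV$, where $Q$ is an orthogonal transformation of the coordinates in $T$, multiplies $\hat u-u_T$ by $Q$. Its direction is therefore uniform, so $|\hat u_i-u_i|\le(1+o_P(1))\omega|\phi_i'|$ for another standard Gaussian vector $\phi'$. Finally, the probability that some $|\phi_i'|$ exceeds $\lambda_i+\sqrt L$ is at most $2(1+\log n)e^{-L/2}\to0$.

**Lemma 4:** Put $s_k^2=\omega^2+\nu\|\hat u_{R_k}\|^2$.

(a) Uniformly in $k<p$, we have $M_k\le H(s_k)+o_P(s_kL)+O_P(\varepsilon\theta_k)$.

(b) If $K<p$ is $\mathcal F_{\mathcal U}$-measurable, then $M_K\ge H(s_K)-o_P(s_KL)$. □

*Proof:* Let $w_k=E(u-\xi^{S_k})+f$ for $0\le k\le p$. Lemma 2(b), (15) and $\nu p\to0$ give $|(u-\xi^{S_k},1)|=(1+o_P(1))s_k$. Hence $\|P^\perp w_k\|=(1+o_P(1))\sqrt n\,s_k$.

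For $j>p$, the norm $\|Pe_j\|$ equals $a_j/\|t\|$, or zero if $t=0$. By (A2) and (13), $(Pw_k)_j=O_P(s_k)$. In view of (11) and (12), it suffices to prove the two claims for

$$\widetilde M_k=\max_{j>p}|u_j+(P^\perp w_k)_j|.$$

Call $k'\le p$ an *anchor* if it is a multiple of $\lceil p/\log n\rceil$ or equals $p$. There are at most $\log n+2$ anchors. By (14), outside an event of probability $O(L^4e^{-L/2})$, every anchor and every $j>p$ satisfy

$$|(P^\perp w_{k'})_j|\le(1+o(1))(\lambda_j+\sqrt L)\,\|P^\perp w_{k'}\|/\sqrt n.$$

Thus $\widetilde M_{k'}\le H(s_{k'})+o_P(s_{k'}L)$.

For general $k$, let $k'$ be the first anchor at or after $k$. Then $s_{k'}\le s_k$ and $k'-k\le p/L^2$. Lemma 2(b) and (13) give

$$\|P^\perp(w_k-w_{k'})\|=O_P(\sqrt{n\nu p}\,\theta_k/L).$$

Apply (14) with $s=3L$ to all pairs $(j,k)$. Every coordinate of this difference is then $O_P(\sqrt{\nu p}\,\theta_k)$, which proves (a).

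For (b), represent the direction of $P^\perp w_K$ as $P^\perp\phi''/\|P^\perp\phi''\|$, where $\phi''$ is standard Gaussian in $\mathbb R^n$ and independent of $\mathcal F_{\mathcal U}$. Uniformly in $j>p$, we have $(P^\perp\phi'')_j=\phi_j''+O_P(1)$.

Let $j^*$ attain the maximum defining $H(s_K)$. This index is $\mathcal F_{\mathcal U}$-measurable. The maximum of $q$ independent standard Gaussians is $\sqrt{2\log q}+O_P(1)$, with a bound in probability that does not depend on $q$. Taking $\operatorname{sgn}0=1$, we can therefore find $p<j\le j^*$ with $\operatorname{sgn}(u_j)\phi_j''\ge\lambda_{j^*}-O_P(1)$. Since $a_j\ge a_{j^*}$, (b) follows. ■

For the converse we need to control individual indices of $T$, although the run depends on their columns. We do this by merging one such index at a time into the tail. Let $k_l$ be the step at which the restricted run selects $l$.

**Lemma 5:** Assume also (A3) and $\omega>0$. Let $I=\{i,\dots,p\}$ be deterministic, with $a_i\le a_{p+1}+O(\omega L)$. There are nonnegative random variables $Y_l$, $l\in I$, that satisfy

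$$\Pr(Y_l>s)\le(\log n+2)\exp\Big(-\frac{n-p-3}{2n}s^2\Big) \tag{16}$$

and have the following property. If $J\subseteq I$ is a random set on which $Y_l^2-\zeta_l^2/\omega^2\le o_P(L^2)$, then

$$\theta_{k_l}\le|u_l+\zeta_l|+o_P(\omega L)\quad\text{uniformly in }l\in J.$$

□

*Proof:* By (A3), $t\ne0$ for large $n$ and $\sqrt p\,\omega=o(\|t\|)$. Let $\mathcal W_l\subset\mathcal U$ be spanned by $t+u_le_l$ and the coordinate vectors indexed by $T\setminus\{l\}$. Let $P_l$ be its projector. The assumptions give

$$\|P_le_l\|\le a_l/\|t\|=o(L/\sqrt p),\qquad\nu a_l^2=o(\omega^2),\qquad\delta a_l=o_P(\omega L). \tag{17}$$

Consider the run restricted to $T\setminus\{l\}$, with selected sets $S_0',\dots,S_{p-1}'$. It is $\mathcal F_{\mathcal W_l}$-measurable, because $u\in\mathcal W_l$. We have $S_k'=S_k$ for $k\le k_l$, and its scores at step $k_l$ have magnitude at most $\theta_{k_l}$. Define its anchors as before, with $p-1$ as the last one. Put

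$$d_k=u_{T\setminus\{l\}}-\xi^{S_k'},\qquad v=P_l^\perp\big(E(t+u_le_l)+f\big),\qquad v^{(k)}=P_l^\perp Ed_k.$$

Let $\Pi_k$ project onto the span of $v$ and $v^{(k)}$. Define $Y_l$ as the maximum of $\sqrt n\,\|\Pi_ke_l\|$ over the anchors. Then (16) follows from (14). In particular, $\max_lY_l=O_P(L)$. By (15), we also have $\max_l|\zeta_l|=O_P(\omega L)$.

By (13) and (17),

$$\|v\|=(1+o_P(1))\sqrt n\,\omega,\qquad e_l^\top v=\zeta_l+o_P(\omega L).$$

The pairs $(t+u_le_l,1)$ and $(d_k,0)$ are orthogonal for the form $|\cdot|^2$. Polarising (13) shows that $v$ and $v^{(k)}$ have cosine $o_P(1)$, uniformly in $l$ and $k$. Hence, at every anchor $k'$ with $v^{(k')}\ne0$,

$$\frac{n\,(e_l^\top v^{(k')})^2}{\|v^{(k')}\|^2}\le Y_l^2-\frac{\zeta_l^2}{\omega^2}+o_P(L^2). \tag{18}$$

Now take $l\in J$. Write $k=k_l$ and $\theta=\theta_k$, and let $k'$ be the first anchor at or after $k$. Lemma 2, applied to both runs, and (15) give

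$$\|d_k\|=O_P(\sqrt p\,(\omega+\theta)),\qquad\|d_k-d_{k'}\|\le2\sqrt p\,\theta/L.$$

Decompose

$$(Ed_k)_l=e_l^\top P_lEd_k+e_l^\top v^{(k')}+e_l^\top(v^{(k)}-v^{(k')}).$$

The first term is $o_P(L\sqrt{\nu p}\,(\omega+\theta))$ by (13) and (17). The second has the same bound by (13) and (18). The third is $O_P(\sqrt{\nu p}\,\theta)$, by (14) with $s=3L$ and a union bound over all $l$ and all steps.

By (11), $N_l^{S_k}=u_l+u_lE_{ll}+\zeta_l+(Ed_k)_l$. Therefore

$$(1-\delta)\theta\le|u_l+\zeta_l|+o_P(\omega L)+o_P(L\sqrt{\nu p}\,\theta).$$

Since $L\sqrt{\nu p}=O(1)$, this first gives $\theta=O_P(a_{p+1}+\omega L)$. By (12) and (A3), it follows that $\delta\theta=o_P(\omega L)$ and $\sqrt{\nu p}\,\theta=O_P(\omega)$. Substituting these bounds proves the lemma. ■

### D. The main results

*Proof of Theorem 2, part 1:* Let $\mathcal M\ge\alpha>0$. By (10) and (15),

$$a_i\ge H(\sigma_i)+\alpha\sigma_iL\quad(i\le p),\qquad\min_{i\le p}|\hat u_i|\ge H(\omega)+(\alpha-o_P(1))\omega L. \tag{19}$$

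Note that $s_k>0$ for $k<p$, because $\omega=0$ implies $\hat u=u_T$.

Suppose that $M_k\ge\theta_k$ for some $k<p$. The estimates below are uniform over all such $k$. Lemma 4(a) and (12) give

$$\theta_k\le H(s_k)+o_P(s_kL),\qquad\varepsilon\theta_k=o_P(s_kL). \tag{20}$$

Write $R=R_k$ and $I=\{i\le p:a_i\le\theta_k+\alpha s_kL/2\}$. For $i\in R\setminus I$, the bound $|c_i^{S_k}|\le\theta_k$ implies

$$a_i\le\Big(1+\frac{2\theta_k}{\alpha s_kL}\Big)|u_i-c_i^{S_k}|.$$

By Lemma 2(a) and (15), $\sqrt\nu\,\|u_R-c_R^{S_k}\|=O_P(\varepsilon s_k)$. Together with (20), this gives $\sqrt\nu\,\|u_{R\setminus I}\|=o_P(s_k)$. Using (15) again,

$$s_k\le(1+o_P(1))(\omega^2+\nu\|u_I\|^2)^{1/2}.$$

If $I=\{i,\dots,p\}$ is nonempty, then $s_k\le(1+o_P(1))\sigma_i$. By (19),

$$\theta_k\ge a_i-\alpha s_kL/2\ge H(\sigma_i)+(\alpha/2-o_P(1))\sigma_iL.$$

If $I$ is empty, then $s_k=(1+o_P(1))\omega$. Lemma 2(a), (19) and the second part of (20) give

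$$\theta_k\ge H(\omega)+(\alpha-o_P(1))\omega L.$$

On an event of probability tending to one, each alternative contradicts the first part of (20). On that event $M_k<\theta_k$ for every $k<p$. ■

*Proof of Theorem 2, part 2:* Let $\mathcal M\le-\alpha$, where $0<\alpha\le1/2$. It suffices to prove the claim along a further subsequence of any given subsequence. We may therefore assume that some $i\le p$ always satisfies the same one of the inequalities

$$a_i\le H(\sigma_i)-\alpha\sigma_iL, \tag{21}$$

$$a_i-\omega\lambda_i\le H(\omega)-\alpha\sigma_iL. \tag{22}$$

We may also assume that either $\omega=o(\sigma_i)$ or $\sigma_i=O(\omega)$. Since $a_i\ge a_{p+1}$, inequality (22) forces $\alpha\sigma_i\le2\sqrt2\,\omega$.

Put $\sigma=\sigma_i$ under (21), and $\sigma=\omega$ under (22). Let $K$ be the first step at which

$$\theta_K\le H(\sigma)-\alpha\sigma L/2, \tag{23}$$

with $K=p$ if there is none. We shall show that

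$$\Pr(K<p)\to1\quad\text{and}\quad s_K\ge(1-o_P(1))\sigma. \tag{24}$$

This is enough. By Lemma 2(a), (12) and (A3), we then have $s_K\le\omega+2\sqrt{\nu p}\,H(\sigma)=O(\sigma)$. Lemma 4(b), applied to $\min\{K,p-1\}$, gives $M_K\ge H(\sigma)-o_P(\sigma L)$. Hence $M_K>\theta_K$ with probability tending to one.

Write $I=\{i,\dots,p\}$. Under (21), statement (24) follows from (15) once we find a set $J\subseteq I\cap R_K$ with $\|u_J\|=(1-o_P(1))\|u_I\|$.

*Case 1: (21) holds and $\omega=o(\sigma_i)$.* Here $\nu pa_i^2\ge(1-o(1))\sigma_i^2$, while $\nu pa_{p+1}^2=O(\omega^2)$. Thus $a_{p+1}=o(a_i)$ and $\omega=o(a_i)$. Inequality (21) gives $a_i\le2\sigma_iL$ for large $n$. By (A3), there is a constant $c>0$ such that

$$\|u_I\|^2=(1-o(1))\sigma_i^2/\nu\ge c\,pa_i^2.$$

The level in (23) is at least $(1+\alpha/4)a_i$. By (15), all but $o_P(p)$ indices $l\in I$ satisfy $|\hat u_l|\le(1+\alpha/8)a_i$. By Lemma 2(c), all but $o_P(p)$ of those belong to $R_K$. We may therefore take $J=I\cap R_K$.

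*Case 2: (21) holds and $\sigma_i=O(\omega)$.* Now $\omega>0$ and $a_i\le a_{p+1}+O(\omega L)$, so Lemma 5 applies. With $\phi$ as in (15), take

$$J=\{l\in I:Y_l\le\sqrt L,\ |\phi_l|\le\sqrt L\}.$$

By (16), $\Pr(l\notin J)\to0$ uniformly in $l\in I$. Markov's inequality gives $\|u_{I\setminus J}\|^2=o_P(\|u_I\|^2)$. Lemma 5 gives $\theta_{k_l}\le a_i+o_P(\omega L)$ on $J$. With probability tending to one, all these values lie below the level in (23), and so $J\subseteq R_K$.

*Case 3: (22) holds.* If $a_p<\omega L/2$, replace $i$ by $p$ and $I$ by $\{p\}$, so that $\lambda_i=0$. Whether or not this replacement is made, for large $n$,

$$|a_l-\omega\lambda_i|\le H(\omega)-\alpha\omega L\quad(l\in I). \tag{25}$$

After a replacement, (25) follows from $H(\omega)\ge\omega\lambda_n\ge\omega L$. Otherwise, one side follows from (22), and the other follows from $\omega\lambda_i\le\omega\lambda_n\le H(\omega)$ and $a_p\ge\omega L/2$. In both situations $a_i\le a_{p+1}+O(\omega L)$, so Lemma 5 applies.

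Choose $l\in I$ to maximise $-\operatorname{sgn}(u_l)\zeta_l$. Since $|I|=p+1-i$, statement (15) shows that the maximum is $\omega\lambda_i+o_P(\omega L)$. By (16), $\max_{l'\in I}Y_{l'}\le\lambda_i+o_P(L)$. Thus $J=\{l\}$ is admissible in Lemma 5, and (25) gives

$$\theta_{k_l}\le H(\omega)-(\alpha-o_P(1))\omega L.$$

Hence $K<p$ with probability tending to one. Since $s_K\ge\omega$, (24) follows. ■

*Proof of Proposition 1:* Apply Lemma 3 to every pair of coordinates, with $s=3\log n$. With probability tending to one, uniformly in $j\ne j'$,

$$|E_{jj}|=O(\sqrt\nu L),\qquad(E^2)_{jj}=(1+o(1))n\nu,\qquad(E^2)_{jj'}=o(n\nu). \tag{26}$$

Therefore $\tau=(1+o_P(1))\max_{i\ne j}|E_{ij}|$.

Fix $0<\alpha<1/2$. Apply (14) to the vector $P_{\mathcal W}^\perp Ee_j$, with $\mathcal W=\operatorname{span}\{e_j\}$ and $s=(2+\alpha)L$. A union bound gives $\max_{i\ne j}|E_{ij}|\le(2+\alpha+o_P(1))\sqrt\nu L$.

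For the lower bound, put $v_i=V^\top e_i$, $q=\lfloor n/L^4\rfloor$ and $s=(2-\alpha)\sqrt\nu L$. Let $b=(2-\alpha)^2/2$, which lies in $(1,2)$. For $q<i\le2q+1$, let $\mathcal B_i$ be the event that (26) holds for indices at most $q$, and that $|E_{jl}|\le s$ for all distinct $j,l<i$. This event is determined by $v_1,\dots,v_{i-1}$.

Condition on these vectors, and suppose that $\mathcal B_i$ holds. For $j\le q$, let $y_j$ be the projection of $E_0v_j$ onto their orthogonal complement. Then

$$y_j^\top y_{j'}=(E^2)_{jj'}-\sum_{l<i}E_{lj}E_{lj'}=n\nu\big(\mathbf 1_{j=j'}+o(1)\big).$$

The vector $v_i$ is uniform on the unit sphere of that complement, which has dimension $(1-o(1))n$, and $E_{ij}=v_i^\top y_j$. Each event $\{E_{ij}>s\}$ therefore has conditional probability $n^{-b+o(1)}$. Two such events together imply $v_i^\top(y_j+y_{j'})>2s$, which has conditional probability at most $n^{-2b+o(1)}$.

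Since $b>1$, Bonferroni's inequality shows that at least one of these $q$ events occurs with conditional probability at least $n^{1-b+o(1)}$. Since $b<2$,

$$\Pr(\mathcal B_{2q+1})\le\big(1-n^{1-b+o(1)}\big)^q\to0.$$

Thus some off-diagonal entry exceeds $s$ in magnitude with probability tending to one. Letting $\alpha\to0$ completes the proof. ■

## References

[1] R. A. Delgado, Z. Chen, and R. H. Middleton, "Stepwise Tikhonov regularisation: Application to the prediction of HIV-1 drug resistance."

[2] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, 2004.

[3] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013.

[4] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

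[5] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, 2007.

[6] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853.

[7] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," arXiv:2008.05071.

[8] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188.

[9] W. J. Su, "When is the first spurious variable selected by sequential regression procedures?" arXiv:1708.03046.

[10] A. Joseph, "Variable selection in high-dimension with random designs and orthogonal matching pursuit," *J. Mach. Learn. Res.*, vol. 14, pp. 1771–1800, 2013.

[11] J. Jia and K. Rohe, "Preconditioning to comply with the irrepresentable condition," arXiv:1208.5584.

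[12] X. Wang and C. Leng, "High dimensional ordinary least squares projection for screening variables," *J. R. Stat. Soc. B*, vol. 78, no. 3, 2016.

[13] Z. Tong, J. Wang, and S. Han, "Preconditioned multiple orthogonal least squares and applications in ghost imaging via sparsity constraint," arXiv:1910.04926.

[14] X. Jiang, Y. Ma, and H. Wang, "Decorrelated forward regression for high dimensional data analysis," arXiv preprint, 2024.

[15] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.
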